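# A Finite Algorithm for Rank-1 Tensor Approximation with a Guarantee Independent of the Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A deterministic finite algorithm, named BROAP (Branching Rank-One Approximation), is given for dense real or complex tensors of any order. It branches on the vectors met in a sequence of singular value decompositions (SVDs), then searches a sparse lattice. Let $I$ be the largest dimension, and let $f$ be the fraction of the squared norm captured by a best rank-1 approximation. For each fixed $\varepsilon>0$, BROAP captures at least $f^{1+\varepsilon\ln\min\{I,2/f\}}$, using a number of arithmetic operations and exact SVDs that is polynomial in the number of entries. Neither the guarantee nor the degree of the polynomial depends on the order. For bounded dimensions, this gives $f^{1+\delta}$ for any fixed $\delta>0$. By construction, BROAP is never worse than SeROAP, ST-HOSVD or THOSVD, all of which may capture an exponentially small fraction even when $f$ is close to $1/2$. The degree of the polynomial is very large. Under the Gap Exponential Time Hypothesis, it must be unbounded as $\varepsilon\to0$.**

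***Index Terms*—rank-1 approximation; higher-order tensor; singular value decomposition; spectral norm.**

## I. Introduction

Rank-1 approximations are the basic step of deflation methods for the canonical polyadic decomposition [2]. They also define the geometric measure of entanglement [3], where the order is the number of particles and may be large.

Let $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$ be nonzero, with $\mathbb K=\mathbb R$ or $\mathbb C$, $N\ge3$ and all $I_i\ge2$. Write $\Pi=\prod_iI_i$ and $I=\max_iI_i$. In the Frobenius norm, the best rank-1 approximation problem reads

$$\min_{a_1,\dots,a_N}\|\mathcal T-a_1\otimes\cdots\otimes a_N\|^2=(1-f)\|\mathcal T\|^2. \tag{1}$$

This defines $f$, and $\sqrt f\,\|\mathcal T\|$ is the spectral norm. An approximation *captures* the fraction $\hat f$ if its squared error is $(1-\hat f)\|\mathcal T\|^2$. Problem (1) is NP-hard [4], and earlier guarantees fall into three groups.

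The first group concerns finite algorithms built on the SVD. The truncated higher-order SVD (THOSVD) [5] and its sequential version (ST-HOSVD) [6] have error at most $\sqrt N$ times the minimum. Da Silva, Comon and de Almeida [1] introduced the sequential rank-one approximation and projection (SeROAP), and proved that its error never exceeds that of ST-HOSVD when $N=3$. Their theorem does not cover higher orders or compare the output with the optimum.

The second group bounds $\hat f/f$ in terms of the format. For real tensors with $I_1\le\dots\le I_N$, sphere coverings give $\hat f\ge f\prod_{i\le N-2}(c\ln I_i/I_i)$ in polynomial time, where $c>0$ is a constant [7], [8]. For bounded dimensions, finer coverings give $\hat f\ge(1-\delta)^Nf$. These losses are exponential in $N$, however large $f$ is.

The third group consists of approximation schemes. The additive guarantee $\hat f\ge f-\varepsilon$ is obtained for fixed order in [9], and for arbitrary order by Bernasconi and Malavolta [10]. Quantum counterparts appear in [11], [12]. For fixed order, [13] gives an error within $1+\varepsilon$ of the minimum. All these guarantees are met by the zero tensor once $f$ is below about $\varepsilon$, and the costs are not polynomial in $1/\varepsilon$.

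We show that a finite algorithm of polynomial cost achieves

$$\hat f\ge f^{\,1+\varepsilon\ln J},\qquad J=\min\{I,\,2/f\},$$

for any fixed $\varepsilon>0$, at every order and for every value of $f$. For example, take a $2\times\cdots\times2$ tensor with $f=e^{-\sqrt N}$. Coverings guarantee $e^{-\Theta(N)}$, and the schemes guarantee nothing in polynomial time. The new bound is $e^{-(1+\delta)\sqrt N}$. To our knowledge, no polynomial-time bound of the form $f^{O(1)}$, uniform in the order, was known even for this format. The gain is at high order: when $N$ is fixed, the dimensions are large and $f$ is small, the bounds of [7], [8] can be stronger.

Several ingredients have precedents. Following every singular vector of a sequential SVD is the idea of the TTr1SVD algorithm [14]. Finding centres close to all good product vectors, then optimizing near them, is the strategy of Bakshi *et al.* [11]. We also use an energy increment as in [15], unbiased rounding in the manner of Maurey, and the classical growth estimate on Bernstein ellipses. The main new steps are Lemmas 2 and 3.

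## II. Algorithm Description

We normalize $\|\mathcal T\|=1$. Scalar products are conjugate-linear in the first argument, $P_U$ is the orthogonal projector onto $U$, and $T_{(i)}$ is the mode-$i$ unfolding. For a tuple of vectors $z=(z_1,\dots,z_N)$, put

$$\mathcal T(z)=\langle\mathcal T,z_1\otimes\cdots\otimes z_N\rangle .$$

This multilinear form is also evaluated at complex vectors when $\mathcal T$ is real. Projecting $\mathcal T$ onto the line through $u_1\otimes\cdots\otimes u_N\ne0$ captures

$$F(u)=|\mathcal T(u)|^2\Big/\prod_i\|u_i\|^2 .$$

Each SVD is counted as an exact step of polynomial cost.

### A. THOSVD, ST-HOSVD and SeROAP

THOSVD takes as factors the principal left singular vectors of the $N$ unfoldings.

ST-HOSVD starts from $\mathcal V_1=\mathcal T$. At step $i$ it computes the SVD

$$\mathcal V_i=\sum_j\sigma_j\,w_j\otimes v_j,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad\sum_j\sigma_j^2=1. \tag{2}$$

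The $w_j\in\mathbb K^{I_i}$ are orthonormal, and so are the tensors $v_j$ of order $N-i$. For $i=N$ there is a single term, with $v_1=1$. The algorithm keeps $w_1$ as a factor and continues with $\mathcal V_{i+1}=v_1$. The fraction $f_0$ it captures is the product of the successive values of $\sigma_1^2$, so $f_0\ge1/\Pi$.

SeROAP makes the same descent, keeps the last two factors, and recomputes the others by projections in reverse order.

### B. Branching sweeps

Let $\Omega=\{\pm1\}$ if $\mathbb K=\mathbb R$, and $\Omega=\{\pm1,\pm\mathrm i\}$ if $\mathbb K=\mathbb C$. Fix an integer $t\ge2$. A *branch* starts from $\mathcal V_1=\mathcal T$ and makes three choices after each SVD (2):

- a nonempty set $A$ of at most $t$ indices;
- an index $j_0\in A$;
- coefficients $\omega_j\in\Omega\cup\{0\}$ for $j\in A$, not all zero.

It then sets

$$p_i=w_{j_0},\qquad W_i=\operatorname{span}\{w_j:j\in A\},\qquad \mathcal V_{i+1}=\frac1{\|\omega\|}\sum_{j\in A}\omega_jv_j .$$

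We call $p=(p_1,\dots,p_N)$ the *centre* of the branch. Step $i$ offers at most $I_i^t\,t\,5^t\le I_i^{5t}$ choices, so there are at most $\Pi^{5t}$ branches.

### C. Branching rank-one approximation

Given $0<\varepsilon\le1$, define $\eta\in(0,1)$ and three further parameters by

$$\eta\,(9+\ln(1/\eta))=\varepsilon,\qquad K=e^{2/\eta},\qquad t=\lceil4K^2\rceil,\qquad k=t^2 .$$

With a centre $p$ we associate the damped tensor

$$\mathcal T'=(\Delta_1\otimes\cdots\otimes\Delta_N)\mathcal T,\qquad \Delta_i=P_{\mathbb Kp_i}+2^{-1/2}P_{p_i^\perp}. \tag{3}$$

> **Algorithm 1: BROAP**
>
> **input:** $\mathcal T$, $\varepsilon$, and a mode ordering for ST-HOSVD and SeROAP
>
> **output:** a rank-1 approximation $\mathcal X^{B}$
>
> 1. Take as first candidates the factors of the nonzero outputs of THOSVD, ST-HOSVD and SeROAP. If $f_0=1$, go to step 3.
> 2. For every list of between $1$ and $t$ branches:
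>    - Let $p$ be the centre of the first branch. Let $U_i$ be the sum of $\mathbb Kp_i$ and the spaces $W_i$ of the other branches.
>    - Choose an orthonormal basis of $U_i$. Complete it by an orthonormal basis $(e_{ij})_j$ of $U_i^\perp$ made of left singular vectors of $P_{U_i^\perp}T'_{(i)}$.
>    - For each $\ell=2^{m-1}(1-f_0)$, with integer $0\le m\le1+\log_2\Pi$, put $h=\sqrt{\eta\ell/(Nk)}$. Add as candidates all tuples $u$ of nonzero vectors such that:
>
>      (a) in these bases, the coordinates of $u_i-p_i$ have real and imaginary parts in $h\mathbb Z$;
>
>      (b) for each $i$, at most one coordinate along the $e_{ij}$ is nonzero;
>
>      (c) $\sum_i\|u_i-p_i\|^2\le30\ell$.
> 3. Return the projection of $\mathcal T$ given by the candidate with the largest $F(u)$.

To count operations, note that there are at most $t\,\Pi^{5k}$ lists and that $\dim U_i\le k$. The positions in (b) can be chosen in at most $\Pi$ ways. A candidate is then specified by at most $n=2N(k+1)$ integers. By (c), their squares, and hence their absolute values, sum to at most $M=\lceil30Nk/\eta\rceil$. There are at most $2^n\binom{n+M}{n}\le2^{2n+M}$ such integer vectors.

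Since $2^N\le\Pi$ and $1/\eta=\mathcal O(\varepsilon^{-1}\ln(2/\varepsilon))$, the total cost is at most

$$\Pi^{C(\varepsilon)},\qquad C(\varepsilon)=\mathcal O(k/\eta)=(2/\varepsilon)^{\mathcal O(1/\varepsilon)}, \tag{4}$$

with absolute implied constants.

## III. Theoretical Analysis

Denote by $\mathcal X^{TH}$, $\mathcal X^{ST}$ and $\mathcal X^{Se}$ the outputs of THOSVD, ST-HOSVD and SeROAP.

**Theorem 1.** *Let $\mathcal T$ be a nonzero real or complex tensor of any order $N\ge3$, with all $I_i\ge2$. Let $0<\varepsilon\le1$ and $J=\min\{I,2/f\}$. At the cost (4), BROAP captures at least $f^{1+\varepsilon\ln J}$, that is,*

$$\|\mathcal T-\mathcal X^{B}\|^2\le\big(1-f^{\,1+\varepsilon\ln J}\big)\|\mathcal T\|^2 .$$

*Its error is also at most those of $\mathcal X^{TH}$, $\mathcal X^{ST}$ and $\mathcal X^{Se}$, for the given mode ordering.*

The last assertion holds by step 1. The main bound rests on three lemmas. Throughout, $\|\mathcal T\|=1$, $L=\ln(1/f)$, and $x$ is a tuple of unit vectors over $\mathbb K$ with $|\mathcal T(x)|^2=f$.

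**Lemma 2.** *(i) Some branch has a centre $p$ such that*

$$\sum_is_i^2\le\tfrac52L,\qquad\text{where } s_i^2=1-|\langle p_i,x_i\rangle|^2. \tag{5}$$

*(ii) For every tuple $z$ of complex vectors, some branch satisfies*

$$|\mathcal T(z)|^2\le\prod_i\Big(\|P_{W_i}z_i\|^2+\frac4t\|P_{W_i^\perp}z_i\|^2\Big). \tag{6}$$

*Proof.* We build a branch adapted to a tuple $z$. In (2), put $\xi_j=\langle w_j,z_i\rangle$ and $\gamma_j=\langle v_j,z_{i+1}\otimes\cdots\otimes z_N\rangle$. By the Cauchy–Schwarz inequality,

$$|\mathcal V_i(z_i,\dots,z_N)|^2=\Big|\sum_j\sigma_j\xi_j\gamma_j\Big|^2\le\sum_j|\xi_j|^2|\gamma_j|^2. \tag{7}$$

Let $A$ index the $t$ largest $|\gamma_j|$, or all of them if there are fewer, and let $j_0$ index the largest. Choose $\omega$ to maximize $\mu=|\mathcal V_{i+1}(z_{i+1},\dots,z_N)|$. Then $|\gamma_j|\le\mu$ for all $j$.

For (ii), real signs can be chosen so that $|\sum_A\pm\gamma_j|$ is at least the larger of $\sum_A|\operatorname{Re}\gamma_j|$ and $\sum_A|\operatorname{Im}\gamma_j|$. This is at least $\frac12\sum_A|\gamma_j|$. Hence $|\gamma_j|^2\le4\mu^2/t$ for $j\notin A$, and (7) is at most $\mu^2$ times the $i$-th factor of (6). Iterating over $i$ proves (6), because $|\mathcal V_{N+1}|=1$.

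For (i), take $z=x$. For $j\ne j_0$, a coefficient in $\Omega$ brings the phases of $\gamma_j$ and $\gamma_{j_0}$ within $\pi/4$ of each other. Apply this to the second largest $|\gamma_j|$, if there is one:

$$\mu^2\ge\tfrac12\big(|\gamma_{j_0}|^2+|\gamma_j|^2+\sqrt2\,|\gamma_{j_0}\gamma_j|\big)\ge\tfrac53|\gamma_j|^2 .$$

Thus (7) is at most $\mu^2(1-s_i^2+\frac35s_i^2)$. Iterating gives $f\le\prod_i(1-\frac25s_i^2)$, which implies (5). □

From now on, $p$ is the centre in (5), and its branch is the first of the list. For the spaces $U_i$ of such a list, write

$$a_i=P_{U_i}x_i,\qquad b_i=x_i-a_i,\qquad g(\zeta)=\mathcal T(a_1+\zeta b_1,\dots,a_N+\zeta b_N).$$

Since $p_i\in U_i$, we have $\sum_i\|b_i\|^2\le\frac52L$. The vectors $b_i$ lie in spaces too large to search finely. The next lemma shows that, for a suitable list, they can be shrunk at little cost.

**Lemma 3.** *Let $L>0$ and $0<r<1$. For some list of at most $t$ branches and some real $\zeta\in[-r,r]$,*

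$$\ln|g(\zeta)|^2\ge-L-\eta L\ln(2/r). \tag{8}$$

*Proof.* Suppose that (8) fails on all of $[-r,r]$ for the current list. We show that one more branch decreases $\sum_i\|b_i\|^2$ by more than $L/K^2$.

By Hadamard's three-circles theorem, the function

$$\psi(s)=\max_{|w|=e^s}\ln\big|g\big(r(w+w^{-1})/2\big)\big|^2$$

is convex. Let $s_*=\operatorname{arcosh}(1/r)$, so that $0<s_*\le\ln(2/r)$. Then $\psi(s_*)\ge\ln|g(1)|^2=-L$. The unit circle is mapped onto $[-r,r]$, so our assumption gives $\psi(0)<-L-\eta Ls_*$. By convexity,

$$\psi(s_*+2/\eta)\ge\psi(s_*)+\frac2\eta\cdot\frac{\psi(s_*)-\psi(0)}{s_*}>L .$$

Moreover, $r\cosh(s_*+2/\eta)\le e^{2/\eta}=K$. Hence there is a complex $\zeta$ with $|\zeta|\le K$ such that the vectors $z_i=a_i+\zeta b_i$ satisfy $|\mathcal T(z)|^2>e^L$.

Append the branch that Lemma 2(ii) provides for this $z$. Put $U_i'=U_i+W_i$ and $\nu_i=\|P_{U_i'}b_i\|^2$. Since $W_i\subseteq U_i'$ and $4/t\le K^{-2}\le1$, the $i$-th factor of (6) is at most

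$$\|P_{U_i'}z_i\|^2+K^{-2}\|P_{U_i'^\perp}z_i\|^2\le\|a_i\|^2+K^2\nu_i+\|b_i\|^2=1+K^2\nu_i .$$

Therefore $\sum_i\nu_i>L/K^2$, and this sum is exactly the decrease of $\sum_i\|b_i\|^2$.

Starting from the first branch alone, such a decrease can occur fewer than $\frac52K^2$ times. So (8) holds for some list of length at most $t$. □

The dependence on the dimensions enters only through $\beta_i=\sum_j|\langle e_{ij},b_i\rangle|$.

**Lemma 4.** *For every list beginning with the branch of $p$,*

$$\sum_i\beta_i^2\le7J^{7/2}L .$$

*Proof.* First, $\sum_i\beta_i^2\le I\sum_i\|b_i\|^2\le\frac52IL$. It remains to prove the bound $7f^{-7/2}L$.

Choose $v=\sum_jc_je_{ij}$ with $c_j\in\mathbb K$, $|c_j|=1$ and $\langle x_i,v\rangle=\beta_i$. Since $x$ is optimal, replacing $x_i$ by $v$ in $\mathcal T(x)$ gives $\mathcal T(x)\langle x_i,v\rangle$. Express this value through (3), using $\Delta_i^{-1}v=\sqrt2\,v$ and $\|\Delta_j^{-1}x_j\|^2=1+s_j^2$. The Cauchy–Schwarz inequality and (5) give

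$$f\beta_i^2\le2\|v^{\mathsf H}T'_{(i)}\|^2\prod_{j\ne i}(1+s_j^2)\le2f^{-5/2}\|v^{\mathsf H}T'_{(i)}\|^2 .$$

The rows $e_{ij}^{\mathsf H}T'_{(i)}$ are orthogonal, so

$$\|v^{\mathsf H}T'_{(i)}\|=\|P_{U_i^\perp}T'_{(i)}\|\le\|P_{p_i^\perp}T'_{(i)}\| .$$

For $S\subseteq\{1,\dots,N\}$, let $\mathcal T_S$ be the component of $\mathcal T$ that lies in $p_i^\perp$ for the modes $i\in S$ and along $p_i$ for the others. These components are orthogonal, whence

$$\sum_i\|P_{p_i^\perp}T'_{(i)}\|^2=\sum_S|S|\,2^{-|S|}\|\mathcal T_S\|^2\le\tfrac12\big(1-|\mathcal T(p)|^2\big).$$

The quantity $1-|\mathcal T(p)|^2$ is the squared distance from $\mathcal T$ to the line through $\bigotimes_ip_i$. The squared distance from $\bigotimes_ix_i$ to that line is $1-\prod_i(1-s_i^2)\le\frac52L$. Since $1-f\le L$, the triangle inequality gives

$$1-|\mathcal T(p)|^2\le\big(\sqrt{1-f}+\sqrt{5L/2}\big)^2\le7L .$$

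Combining these estimates yields $\sum_i\beta_i^2\le7f^{-7/2}L$. □

*Proof of Theorem 1.* Proposition 6 below, whose proof is independent, gives $1-f_0\le2(1-f)$. If $f=1$, step 1 is therefore exact. Otherwise,

$$\tfrac12(1-f_0)\le L\le\ln(1/f_0)\le\Pi(1-f_0),$$

so one of the scales in step 2 satisfies $L/2<\ell\le L$. Fix this scale. Choose the phases of the $x_i$ so that $\langle p_i,x_i\rangle\ge0$. Take the list and the number $\zeta$ given by Lemma 3 for

$$r^2=\eta\big/\big(14J^{7/2}\big).$$

We construct independent random vectors $u_i=\tilde a_i+\tilde b_i$ with means $a_i+\zeta b_i$. The randomness serves only in this proof.

To obtain $\tilde a_i\in U_i$, round each of the at most $2k$ real coordinates of $a_i-p_i$, without bias, to a neighbouring multiple of $h$. Then add $p_i$. We have $\mathbb E\|\tilde a_i\|^2\le1+kh^2/2$. Also $\|a_i-p_i\|^2\le\|x_i-p_i\|^2\le2s_i^2$, so every outcome satisfies

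$$\|\tilde a_i-p_i\|^2\le4s_i^2+4kh^2 .$$

To obtain $\tilde b_i$, put $\rho_i=h\lceil\sqrt2\,r\beta_i/h\rceil$. The real and imaginary parts of the coordinates of $\zeta b_i$ have absolute values summing to at most $\rho_i$. Hence $\zeta b_i$ is the mean of a random vector $\tilde b_i$ of the form $\rho_i\omega e_{ij}$, with $\omega\in\Omega$. If $U_i^\perp=\{0\}$, take $\tilde b_i=0$. By Lemma 4,

$$\sum_i\rho_i^2\le4r^2\sum_i\beta_i^2+2Nh^2\le2\eta L+2Nh^2 .$$

Every outcome satisfies (a) and (b). It also satisfies (c), because $Nkh^2=\eta\ell$ gives

$$\sum_i\|u_i-p_i\|^2\le10L+4Nkh^2+2\eta L+2Nh^2\le12L+6\ell\le30\ell .$$

Let $\hat f$ be the fraction captured by BROAP. Then $|\mathcal T(u)|^2\le\hat f\prod_i\|u_i\|^2$ for every outcome, including those with a zero factor. Multilinearity, independence and $\tilde a_i\perp\tilde b_i$ now give

$$|g(\zeta)|^2=|\mathbb E\,\mathcal T(u)|^2\le\hat f\prod_i\mathbb E\|u_i\|^2\le\hat f\prod_i\Big(1+\frac{kh^2}2+\rho_i^2\Big)\le\hat f\,e^{3\eta L},$$

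where the last step uses $k\ge4$. Together with (8), this yields

$$\ln\frac f{\hat f}\le\eta L\Big(3+\ln2+\tfrac12\ln14+\tfrac74\ln J+\tfrac12\ln\tfrac1\eta\Big).$$

Since $J\ge2$, the bracket is at most $(9+\ln(1/\eta))\ln J$. Thus $\ln(f/\hat f)\le\varepsilon L\ln J$, as required. □

**Corollary 5.** *Fix $0<\delta\le1$.*

*(i) If the dimensions are bounded by a constant, BROAP captures at least $f^{1+\delta}$ at a cost polynomial in $\Pi$, uniformly in the order.*

*(ii) For arbitrary dimensions and order, BROAP attains $1+\delta$ times the minimum in (1) at a cost polynomial in $\Pi$.*

*Proof.* For (i), take $\varepsilon=\delta/(1+\ln I)$. For (ii), Theorem 1 gives $f-\hat f\le\varepsilon fL\ln(2/f)$. This is at most $2\varepsilon(1-f)$, because $L\le(1-f)/\sqrt f$ and $\sqrt f\ln(2/f)\le2$. Take $\varepsilon=\delta/2$. □

Part (i) is a polynomial-time approximation scheme for the logarithmic geometric measure $\ln(1/f)$ in bounded dimensions. Part (ii) shows that Theorem 1 also contains additive and relative guarantees of the kind found in [9], [10], [13] for Problem (1), though with a worse dependence on the accuracy.

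## IV. Comparison with the Sequential Algorithms

The fraction captured by ST-HOSVD has a positive lower bound independent of the order when $f>1/2$. The threshold $1/2$ cannot be lowered.

**Proposition 6.** *(i) For every order and mode ordering, $f_0^2\ge2f-1$. Consequently $1-f_0\le2(1-f)$.*

*(ii) For each $0<\varphi<1/2$ there is $\tau>0$ with the following property. For every even $N\ge4$, some $3\times\cdots\times3$ tensor has $f\ge\varphi$, while THOSVD, ST-HOSVD and SeROAP capture at most $(1-\tau)^{N/2}$ for every mode ordering.*

*Proof.* (i) We may assume that $f>1/2$ and that the modes are processed in their natural order. Let $\lambda_i$ be the value of $\sigma_1^2$ at step $i$, and put $\phi_i=|\mathcal V_i(x_i,\dots,x_N)|^2$. Thus $\phi_1=f$ and $\phi_{N+1}=1$. In the notation of (7) with $z=x$, both $\sum_j|\xi_j|^2$ and $\sum_j|\gamma_j|^2$ are at most 1. Hence $\phi_i\le\lambda_i$ and

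$$\phi_i\le\sum_j\sigma_j^2|\gamma_j|^2\le\lambda_i\phi_{i+1}+(1-\lambda_i)(1-\phi_{i+1}).$$

Equivalently, $2\phi_i-1\le(2\lambda_i-1)(2\phi_{i+1}-1)$. By induction, all these factors are positive, so

$$2f-1\le\prod_i(2\lambda_i-1)\le\prod_i\lambda_i^2=f_0^2\le f_0 .$$

(ii) Choose $0<\tau<1/2$ with $(1-\varphi)(1-\tau)>\varphi$. In the standard basis, let

$$\mathcal T=\sqrt\varphi\,e_3^{\otimes N}+\sqrt{1-\varphi}\,\big(\sqrt{1-\tau}\,e_1\otimes e_1+\sqrt\tau\,e_2\otimes e_2\big)^{\otimes N/2}.$$

The first term shows that $f\ge\varphi$. Every unfolding has principal left singular vector $e_1$, and its principal right singular vector vanishes wherever an index equals 3. Each of the three algorithms therefore returns at least one factor orthogonal to $e_3$. Only the second term then contributes, and its squared spectral norm is at most $(1-\tau)^{N/2}$. □

For rank 1, the factor $\sqrt N$ of ST-HOSVD can thus be replaced by $\sqrt2$. Part (ii) shows that no smaller constant holds at all orders. With $\varphi=\tau=1/3$, the three earlier algorithms capture at most $(2/3)^{N/2}$, whereas BROAP captures at least $3^{-1-\delta}$.

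## V. Discussion on the Complexity

One may ask whether $C(\varepsilon)$ could be bounded independently of $\varepsilon$. We rule this out under the Gap Exponential Time Hypothesis (Gap-ETH) [16], taken in the following form for the model of computation in use.

*There are constants $c,\gamma,D>0$ for which the following task cannot be done in time $2^{cn}$. Given a 3-CNF formula with $n$ variables, each occurring in at most $D$ clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least $\gamma n$ clauses.*

**Proposition 7.** *Assume Gap-ETH. For every $C$ there are $I$ and $\delta>0$ such that no algorithm of cost $\Pi^C$ captures $f^{1+\delta}$ on all $I\times\cdots\times I$ tensors of all orders.*

*Proof.* After padding, split the variables into blocks of a constant size $B$. Implied constants in estimates involving $\theta$ below may depend on $B$ and $D$.

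Give each block $G$ a unit vector $(y_{v,a})\in\mathbb R^{2B}$, indexed by $v\in G$ and $a\in\{0,1\}$, and put $\pi_v=y_{v,0}^2+y_{v,1}^2$. For each block $G$ and clause $e$, define

$$H_G=\frac{2-\sum_{v\in G}\pi_v^2}{2-1/B},\qquad Q_e=\sum_{a\text{ satisfying }e}\ \prod_{v\in e}B\,y_{v,a_v}^2,$$

where $a$ ranges over assignments of the variables of $e$. The first is a penalty of Motzkin–Straus type. With $d_G^2=\sum_{v\in G}(\pi_v-1/B)^2$, it equals $1-d_G^2/(2-1/B)$ and lies in $[1/2,1]$. For a small rational $\theta>0$, let

$$Z=\sum_{E}\theta^{|E|}\prod_{e\in E}Q_e\prod_{G\text{ not met by }E}H_G ,$$

where $E$ ranges over the sets of clauses no two of which meet a common block.

Using $\sum_{v\in G}\pi_v=1$, write $Z$ as a polynomial with nonnegative coefficients that is homogeneous of degree 6 in each block. It corresponds to a nonnegative tensor of order $6n/B$ and dimensions $I=2B$, symmetric within each group of six modes. By nonnegativity, its real and complex spectral norms agree.

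Banach's theorem [17] states that a real symmetric multilinear form attains its maximal modulus on unit vectors at equal arguments. Applied block by block, it shows that the spectral norm is $\max Z$. The tensor has $\Pi=(2B)^{6n/B}$ entries. There are at most $(1+BD)^{n/B}$ sets $E$, so for $B\ge D$ it can be built in time $\Pi^{\mathcal O(1)}$, with an absolute exponent.

Let $m\le Dn$ be the number of clauses. If the formula is satisfiable, we can make all $H_G$ and $Q_e$ equal to 1. Each clause conflicts with at most $3BD$ others. Adding the clauses one at a time therefore multiplies $\sum_E\theta^{|E|}$ by at least $1+\theta(1+\theta)^{-3BD}$ at each step. Hence

$$\ln\max Z\ge\theta m-\mathcal O(\theta^2n).$$

Suppose instead that every assignment violates at least $\gamma n$ clauses. Set each variable $v$ to $a$ independently with probability $y_{v,a}^2/\pi_v$, arbitrarily if $\pi_v=0$. Let $P_e$ be the probability that $e$ is satisfied. Then $Q_e=P_e\prod_{v\in e}B\pi_v$, so

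$$R_e:=Q_e\Big/\prod_{G\text{ met by }e}H_G\le P_e+\mathcal O\Big(\sum_{G\text{ met by }e}d_G\Big).$$

From $Z\le\prod_GH_G\prod_e(1+\theta R_e)$ we obtain

$$\ln Z\le\theta(m-\gamma n)+\sum_G\big(\mathcal O(\theta d_G)-\tfrac12d_G^2\big)\le\theta(m-\gamma n)+\mathcal O(\theta^2n).$$

For small fixed $\theta$, the two cases differ by at least $\theta\gamma n/2$ in $\ln\max Z$. Since $f\ge1/\Pi$, capturing $f^{1+\delta}$ determines $\ln\max Z$ to within $\frac\delta2\ln\Pi$. For small fixed $\delta$, this separates the cases. Finally, $\Pi^{C+\mathcal O(1)}<2^{cn}$ when $B$ is large enough, contradicting Gap-ETH. □

## VI. Conclusions

The comparison of [1] between two algorithms at order three has been extended to a guarantee against the optimum at every order. For fixed $\varepsilon$, BROAP captures $f^{1+\varepsilon\ln\min\{I,2/f\}}$ at a cost polynomial in the number of entries, and it is never worse than SeROAP, ST-HOSVD or THOSVD. For bounded dimensions, the exponent of $f$ can be brought arbitrarily close to its ideal value 1.

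The result is theoretical, since the degree (4) is far too large for practical use. Two questions remain open: how far this degree can be reduced, and whether $f^{\mathcal O(1)}$ can be captured in polynomial time when both the order and the dimensions are unbounded.
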